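\documentclass[runningheads]{elsarticle}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\rationals}{\mathbb{Q}}
\newcommand{\naturals}{\mathbb{N}}
\newcommand{\integers}{\mathbb{Z}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\seq}[1]{\langle#1\rangle}

\begin{document}

\begin{frontmatter}
\title{A Spectral Dichotomy for Semialgebraic Model Checking of Markov Chains and Linear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the problem of deciding whether the orbit of a rational Linear Dynamical System, such as the sequence of distributions of a Markov Chain, satisfies a temporal property of its visits to semialgebraic targets. Known algorithms restrict the spectrum or the order of the system. We determine how far such restrictions can be relaxed. Call a system \emph{wild} if the minimal polynomial of its orbit has both a nonzero repeated root and a root whose argument is an irrational multiple of $\pi$. (a) We prove that for \emph{every} wild system there is a fixed target, given by one polynomial inequality, for which model checking prefix-independent LTL properties is undecidable. For all other systems, known results decide prefix-independent $\omega$-regular properties, and reduce arbitrary ones to the Positivity Problem for simple Linear Recurrence Sequences, whose decidability has recently been announced. (b) We exhibit a wild ergodic Markov Chain with five states. Since the problem is decidable for four states, five is the exact order at which undecidability begins; for general systems, the exact dimension is four. The reduction uses a single irrational rotation, and no transcendence theory.
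\end{abstract}

\end{frontmatter}

\section{Introduction}
A Markov Chain with a given initial distribution determines a single infinite sequence of distributions. Many natural requirements concern this sequence: one may ask, for instance, that whenever the probability of an error state rises above a threshold, it stays there only until the probability of a recovery state does so too. Such specifications were studied in \cite{logicprob,Agrawal2015}, where they are verified under additional hypotheses, or approximately. The exact question is an instance of a problem about Linear Dynamical Systems (LDS), i.e.\ pairs $(\mathbf{A},\mathbf{v})$ with $\mathbf{A}\in\rationals^{k\times k}$ and $\mathbf{v}\in\rationals^k$. A Markov Chain of order $k$ is the case in which $\mathbf{A}$ is stochastic and $\mathbf{v}$ is a distribution.

\begin{definition}[Model-Checking Problem]
Given an LDS $(\mathbf{A},\mathbf{v})$, finitely many semialgebraic target sets in $\reals^k$, and an $\omega$-regular language $\mathcal{L}$, decide whether $\mathcal{L}$ contains the \emph{characteristic word}, whose $n^{th}$ letter is the set of targets containing $\mathbf{A}^n\mathbf{v}$.
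\end{definition}

The problem contains the Positivity Problem for Linear Recurrence Sequences (LRS), which asks whether all terms of a given LRS are non-negative. An algorithm for Positivity at order $6$ would already settle open questions in Diophantine approximation \cite{loworder}. Vahanwala \cite{ergodic} showed that ergodicity offers no protection against this difficulty, by embedding LRS of order $k$ into ergodic Markov Chains of order $k+1$. That work was motivated by the two kinds of restriction under which algorithms are known.

The first is on the order. Model checking is decidable for LDS of dimension at most $3$ \cite{linearloops}, and for Markov Chains of order at most $4$ \cite[Theorem 3]{transformers}. It is also decidable for the sign sequence of a single LRS of order at most $4$ \cite{noisy}.

The second is on the spectrum. For diagonalisable $\mathbf{A}$, one can decide all \emph{prefix-independent} properties, i.e.\ those that do not distinguish between words with a common suffix \cite{prefixindependent}. Arbitrary $\omega$-regular properties of diagonalisable systems reduce to Positivity for simple LRS, those without repeated characteristic roots \cite{powerpositivity}. Two recent preprints announce that the latter problem is decidable \cite{simpleone,simpletwo}.

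The undecidability results in the literature concern richer settings. Karimov, Kelmendi, Ouaknine and Worrell \cite{multiple} encode Hilbert's Tenth Problem by letting the initial vector range over a semialgebraic set. Karimov, Nieuwveld and Ouaknine \cite{rich} prove undecidability for first-order theories that have access to the values of an LRS, or to addition. Neither resource is available when a finite automaton observes one orbit. This leaves two questions:
\begin{enumerate}
\item Which spectral assumptions are actually necessary for model checking to be decidable?
\item Is order $4$ the true limit for ergodic Markov Chains, or only the limit of present-day number theory?
\end{enumerate}

The \emph{minimal polynomial} of $(\mathbf{A},\mathbf{v})$ is the monic $\chi\in\rationals[X]$ of least degree with $\chi(\mathbf{A})\mathbf{v}=\mathbf{0}$. The answers depend on $\chi$ alone.

\begin{definition}[Wild and Tame Systems]
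An LDS is \emph{wild} if its minimal polynomial has a nonzero repeated root $\mu$, and a nonzero root $\lambda$ (possibly equal to $\mu$) such that $\lambda/|\lambda|$ is not a root of unity. Otherwise, it is \emph{tame}.
\end{definition}

\begin{theorem}[Main Result]
\label{mainresult}
\leavevmode
\begin{enumerate}
\item For every wild LDS there is a polynomial $P$ with real algebraic coefficients such that model checking this fixed system, with the single target $\{\mathbf{x}:P(\mathbf{x})<0\}$, against prefix-independent LTL formulas is undecidable.
\item For tame LDS, with the system and the targets part of the input, model checking prefix-independent $\omega$-regular properties is decidable. Model checking arbitrary $\omega$-regular properties Turing-reduces to the Positivity Problem for simple integer LRS.
\end{enumerate}
\end{theorem}

The first part is our contribution; the second follows quickly from \cite{prefixindependent,powerpositivity}. Together they show, unconditionally, that prefix-independent model checking of a system is decidable if and only if the system is tame. If the result announced in \cite{simpleone,simpletwo} is granted, the same equivalence holds for the full problem. Nothing else in this paper depends on those preprints.

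\begin{theorem}[Exact Order]
\label{five}
The ergodic Markov Chain
$$
\mathbf{M}=\frac{1}{50}
\begin{bmatrix}
13 & 13 & 8 & 8 & 8\\
9 & 14 & 9 & 9 & 9\\
9 & 9 & 19 & 4 & 9\\
7 & 7 & 12 & 17 & 7\\
12 & 7 & 2 & 12 & 17
\end{bmatrix},
$$
started in state $5$, is wild, and its polynomial $P$ can be taken to have integer coefficients. With semialgebraic targets, the least order at which the Model-Checking Problem is undecidable is $5$ for Markov Chains, ergodic or not. The least such dimension for LDS is $4$.
\end{theorem}

At the cost of more states, the target can be made a threshold on one probability. Let $m_{ij}^{(n)}$ be the probability of being in state $i$ after $n$ steps from state $j$. The Markov Reachability Problems of \cite{ergodic} include asking whether $\{n:m_{ij}^{(n)}<r\}$ is nonempty, and whether it is infinite. These are two particular first-order questions about that set.

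\begin{corollary}
\label{threshold}
There exist a rational ergodic Markov Chain, states $i,j$, and $r\in\rationals$ such that the first-order theory of $\seq{\naturals;<,\{n:m_{ij}^{(n)}<r\}}$ is undecidable.
\end{corollary}

\section{Preliminaries}
\subsection{Markov Chains, Targets and Logic}
Distributions are column vectors, and a matrix is stochastic if its columns are distributions. A Markov Chain is ergodic if some power of its matrix has only positive entries. We write $\mathbf{1}$ for the all-ones vector and $\mathbf{e_j}$ for the $j^{th}$ unit vector. A semialgebraic set is a Boolean combination of polynomial inequalities with integer coefficients. By quantifier elimination, allowing real algebraic coefficients gives the same sets.

First-order formulas over words use the order on positions and one predicate per letter. We need two classical facts, both effective; see \cite{diekertgastin}. First, a first-order sentence over infinite words has an equivalent LTL formula. Second, the language of an \emph{aperiodic} deterministic finite automaton is first-order definable. Here aperiodic means that for every word $w$ there is an $m$ such that $w^m$ and $w^{m+1}$ act identically on the states.

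\subsection{Number Theory}
Let $\|x\|$ denote the distance from $x$ to the nearest integer. We write $f\asymp g$ if $f/g$ is eventually bounded above and below by positive constants. We use the following facts from Diophantine approximation \cite{cassels}.

\begin{theorem}[Standard]
\label{standard}
\leavevmode
\begin{enumerate}
\item (Dirichlet) For real $\alpha$ and $X\ge1$, there are coprime integers $b,c$ with $1\le b\le X$ and $|b\alpha-c|\le1/X$.
\item If $Q$ is the denominator of a continued fraction convergent of an irrational $\theta$, then $\|b\theta\|\ge1/(2Q)$ for all integers $1\le b<Q$.
\item (Kronecker) If $\sigma_1,\dots,\sigma_d$ are linearly independent over $\rationals$, then the ray $\{(t\sigma_1,\dots,t\sigma_d):t\ge0\}$ is dense in $(\reals/\integers)^d$.
\end{enumerate}
\end{theorem}

We also use that the ratio of consecutive primes tends to $1$. Our source of undecidability is Hilbert's Tenth Problem, in the following form.

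\begin{lemma}
\label{hilbert}
There are integers $d\ge4r>0$ and a computable family $\seq{\Sigma_e}_{e\ge1}$ of systems of equations in $x_1,\dots,x_d$, for which solvability in positive integers is undecidable, of the following shape. Each $\Sigma_e$ consists of linear equations with integer coefficients, and of the equations
\begin{equation}
\label{quadratic}
x_H=x_X(x_X+1)
\end{equation}
for the \emph{quadruples} $(Z,H,X,Y)=(4j-3,4j-2,4j-1,4j)$, $1\le j\le r$. The linear equations include $x_Y=x_X+1$ and $x_Z=2x_H$ for every quadruple.
\end{lemma}
\begin{proof}
By the Davis-Putnam-Robinson-Matiyasevich Theorem \cite{matiyasevich}, there is a fixed polynomial equation with a parameter $e\ge1$ whose solvability in positive integers is undecidable. Write it as an equality of two nonzero polynomials with non-negative coefficients, and name all subterms. This yields equations of the forms $a=1$, $a=e$, $a+b=c$ and $ab=c$. With $s(x)=x(x+1)$, the last is equivalent to $s(a+b)=s(a)+s(b)+2c$. Introduce a fresh quadruple for each use of $s$, and tie it to the other variables by linear equations.
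\end{proof}

\section{The Reduction}
\label{reduction}
This section proves the first part of Theorem \ref{mainresult}. In a wild system, the repeated root makes $n$ a rational function of the current vector. The other root does the same for $\tan(\pi n\theta)$, for some irrational $\theta$. Until \S\ref{single} we work with these two quantities only, and $\theta$ is an arbitrary irrational number. The integer $d$ is that of Lemma \ref{hilbert}.

The plan is to build $d$ \emph{clocks}. A clock ticks when the rotation by $\theta$ falls into a narrow, slowly drifting window. Seen from the window, the rotation has a frequency slightly different from $\theta$, and this frequency changes with time. We shall establish two properties:
\begin{enumerate}
\item On every late interval without near misses, the ticks of each clock form an arithmetic progression.
\item There are arbitrarily late intervals of this kind on which the $d$ periods are approximately in any prescribed ratio.
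\end{enumerate}
The order in which arithmetic progressions interleave then suffices to express $\Sigma_e$.

Two ideas are borrowed. Integer points near a curve line up where its slope is close to a rational number; this is familiar from lattice point counting \cite{huxley} and from the study of $\sqrt n$ modulo $1$ \cite{elkiesmcmullen}. The strategy of finding every candidate witness somewhere in one fixed sequence appears in \cite{rich}.

\subsection{The Clocks}
For $1\le i\le d$ and $n\ge1$, put
$$
\varepsilon_i=3^{\,i-d-2},\qquad a_i=\tfrac13-\varepsilon_i,\qquad
y_i(n)=n^{2/3}\left(\tan(\pi n\theta)-n^{-a_i}\right).
$$
Thus $2/9\le a_d<\dots<a_1<1/3$. Define
$$
C_i=\{n:|y_i(n)|<1\},\qquad G_i=\{n:|y_i(n)|<4\},\qquad C_{d+1}=\bigcup_{i=1}^d(G_i\setminus C_i).
$$
For $i\le d$, the elements of $C_i$ are the \emph{ticks} of clock $i$. Those of $C_{d+1}$ are the \emph{near misses}. Since the $a_i$ are distinct and smaller than $2/3$, the sets $G_i$ are pairwise disjoint beyond some point, and we only consider intervals of integers beyond that point. Such an interval is \emph{quiet} if it contains no near miss. Its \emph{trace} is the word over $\{1,\dots,d\}$ that lists, in order, the clocks of the ticks it contains.

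To analyse these sets, we use the real functions
$$
T(x)=\pi x^{2/3},\qquad \varphi_i(x)=\theta x-\tfrac1\pi\arctan(x^{-a_i}).
$$
As $x\to\infty$,
\begin{equation}
\label{derivatives}
\varphi_i'(x)=\theta+\left(\tfrac{a_i}{\pi}+o(1)\right)x^{-1-a_i},\qquad -\varphi_i''(x)\asymp x^{-2-a_i}.
\end{equation}
In particular, $T(x)^3\varphi_i''(x)\to0$. Write $T=T(n)$. For each fixed $K$, Taylor's Theorem gives, uniformly in $|h|\le KT$ as $n\to\infty$,
\begin{equation}
\label{taylor}
\begin{gathered}
\varphi_i(n+h)=\varphi_i(n)+h\varphi_i'(n)+o(1/T),\\
\varphi_i'(n+h)=\varphi_i'(n)+o(1/T^2),\qquad T(n+h)=(1+o(1))T.
\end{gathered}
\end{equation}
We also have
\begin{equation}
\label{compare}
\min(|y_i(n)|,5)=\min(T(n)\|\varphi_i(n)\|,5)+o(1).
\end{equation}
Indeed, let $\psi\in[-1/2,1/2]$ be congruent to $\varphi_i(n)$ modulo $1$, and let $\beta=\arctan(n^{-a_i})$. Then
$$
y_i(n)=n^{2/3}\left(\tan(\beta+\pi\psi)-\tan\beta\right)=\frac{n^{2/3}\sin(\pi\psi)}{\cos\beta\,\cos(\beta+\pi\psi)}.
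$$
If either $|y_i(n)|$ or $T(n)|\psi|$ is at most $5$, then $\psi=O(n^{-2/3})$, and so $|y_i(n)|=(1+o(1))T(n)|\psi|$. Otherwise both minima in (\ref{compare}) equal $5$.

The first of our two properties follows from a return-time argument, of the kind used for the Three Gap Theorem \cite{slater}.

\begin{lemma}
\label{progression}
There is an $n_0$ with the following property. If $W\subseteq[n_0,\infty)$ is a finite quiet interval with at least two ticks of clock $i$, then $C_i\cap W$ is the intersection of $W$ with a residue class.
\end{lemma}
\begin{proof}
We make two observations, valid for all large $n\in C_i$.

(a) There is an integer $1\le h\le T(n)$ with $n+h\in G_i$. Indeed, Dirichlet's Theorem gives such an $h$ with $\|h\varphi_i'(n)\|\le1/T(n)$. By (\ref{taylor}) and (\ref{compare}), $|y_i(n+h)|\le2+o(1)$.

(b) If $n',n''\in C_i$ are within distance $T(n)$ of $n$, then $n'+n''-n\in G_i$. Indeed, (\ref{taylor}) gives
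$$\varphi_i(n'+n''-n)=\varphi_i(n')+\varphi_i(n'')-\varphi_i(n)+o(1/T(n)),$$
whence $|y_i(n'+n''-n)|\le3+o(1)$.

Since $W$ is quiet, $G_i\cap W=C_i\cap W$. By (a), consecutive elements $n<n'$ of this set satisfy $n'-n\le T(n)$. Let $n'<n<n''$ be three consecutive elements. The integer $n'+n''-n$ lies strictly between $n'$ and $n''$, and belongs to $G_i$ by (b). It therefore equals $n$. Hence $C_i\cap W$ is an arithmetic progression. Finally, apply (b) with $n'=n''$ an extreme term and $n$ its neighbour. This shows that the next term of the progression, at either end, belongs to $G_i$. It must consequently lie outside $W$.
\end{proof}

\subsection{Tuning the Clocks}
The frequency of clock $i$ near time $n$ is $\varphi_i'(n)$. We need all $d$ frequencies to be very close to fractions whose denominators have prescribed sizes, and we have only the one parameter $n$ with which to achieve this. The exponents $a_i$ are chosen so that each clock can be tuned by a change in $n$ too small to disturb the preceding ones.

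\begin{lemma}
\label{tuning}
Let $\omega_1,\dots,\omega_d>0$ and $\sigma_1,\dots,\sigma_d$ be real. There is a sequence of integers $n\to\infty$, each accompanied by coprime pairs of integers $(p_i,q_i)$, along which, for all $i$,
$$
q_i/T(n)\to\omega_i,\qquad T(n)\left(q_i\varphi_i'(n)-p_i\right)\to\sigma_i.
$$
\end{lemma}
\begin{proof}
\emph{Choosing the scale.} Let $Q\to\infty$ run through the denominators of the convergents of $\theta$. Put $N=Q^{2/(1+a_1)}$ and $L_i=N^{-1-a_i}$, so that $L_i\ge L_1=Q^{-2}$. By Dirichlet's Theorem, choose coprime $b_i,c_i$ with $1\le b_i\le L_i^{-1/2}$ and $|b_i\theta-c_i|\le L_i^{1/2}$. Let $m_i=\max(|b_i\theta-c_i|,\,b_iL_i)$. Then
\begin{equation}
\label{mi}
\tfrac12L_1^{1/2}\le m_i\le L_i^{1/2}.
\end{equation}
For the lower bound, use Theorem \ref{standard}(2) if $b_i<Q$, and $b_iL_i\ge1/Q$ otherwise.

Pass to a subsequence along which $(b_i\theta-c_i)/m_i\to U_i$ and $b_iL_i/m_i\to V_i$ for all $i$. Note that $\max(|U_i|,V_i)=1$. By (\ref{derivatives}), locally uniformly in $s>0$,
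$$
\frac{b_i\varphi_i'(sN)-c_i}{m_i}\to U_i+V_i\frac{a_i}{\pi}s^{-1-a_i}.
$$
Each limit function has at most one zero. Fix an $s>0$ at which none of them vanishes. Then
\begin{equation}
\label{nonresonant}
|b_i\varphi_i'(\nu)-c_i|\asymp m_i\qquad\text{whenever }\nu=(s+o(1))N.
\end{equation}
Write $T=T(sN)$. From the definition of $a_i$,
\begin{equation}
\label{scales}
TL_i^{1/2}\asymp N^{\varepsilon_i/2}.
\end{equation}
In particular $b_i=o(T)$, and $Tm_i\to\infty$ by (\ref{mi}).

\emph{Tuning one clock.} Starting from $\nu_0=sN$, we construct real numbers $\nu_1,\dots,\nu_d$ and coprime pairs $(p_i,q_i)$ such that
\begin{equation}
\label{step}
\frac{q_i}{T}\to\omega_i,\qquad \varphi_i'(\nu_i)=\frac{p_i+\sigma_i/T}{q_i},\qquad \nu_i-\nu_{i-1}=O(N^{1-\varepsilon_i/2}).
\end{equation}
Suppose $\nu_{i-1}=(s+o(1))N$ has been constructed. Put $\alpha=\varphi_i'(\nu_{i-1})$ and $E=b_i\alpha-c_i$. By (\ref{nonresonant}), $|E|\asymp m_i$, and so $T|E|\to\infty$. We can therefore choose an integer $v$, with $|v|$ prime, such that $v/(TE)\to\omega_i$.

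The integer solutions $(p,q)$ of $b_ip-c_iq=v$ form a progression with step $(c_i,b_i)$. For each of them, $\gcd(p,q)$ divides $v$. As $b_i,c_i$ are coprime, two consecutive solutions cannot both be divisible by $v$. Hence there is a coprime solution $(p_i,q_i)$ with $|q_i-v/E|\le b_i$. Since $b_i=o(T)$, we have $q_i/T\to\omega_i$.

Moreover, $b_i(q_i\alpha-p_i)=q_iE-v$, so that $|q_i\alpha-p_i|\le|E|$. By (\ref{mi}) and (\ref{scales}),
$$
\left|\alpha-\frac{p_i+\sigma_i/T}{q_i}\right|=O\!\left(\frac{L_i^{1/2}}{T}+\frac1{T^2}\right)=O(L_iN^{-\varepsilon_i/2}).
$$
On $[sN/2,2sN]$ we have $-\varphi_i''\asymp L_i/N$. The Intermediate Value Theorem now supplies a $\nu_i$ satisfying (\ref{step}).

\emph{Earlier clocks stay tuned.} Let $n=\lfloor\nu_d\rfloor$. Since $\varepsilon_j\ge3\varepsilon_i$ for $j>i$, we have $n-\nu_i=O(N^{1-3\varepsilon_i/2})$ for every $i$. Consequently,
$$
\varphi_i'(n)-\varphi_i'(\nu_i)=O(L_iN^{-3\varepsilon_i/2})=O(T^{-2}N^{-\varepsilon_i/2})=o(T^{-2}).
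$$
Together with (\ref{step}) and $T(n)/T\to1$, this proves the lemma.
\end{proof}

A clock with the right frequency may still miss its window altogether. The freedom to choose the $\sigma_i$ lets us correct this.

\begin{lemma}
\label{resonance}
Let $\omega_1,\dots,\omega_d>0$. There is a sequence of integers $n\to\infty$, with coprime pairs $(p_i,q_i)$, along which, for all $i$,
$$
q_i/T(n)\to\omega_i,\qquad T(n)\left(q_i\varphi_i'(n)-p_i\right)\to0,\qquad\|q_i\varphi_i(n)\|\to0.
$$
\end{lemma}
\begin{proof}
Let $\Omega\subseteq\reals^d\times(\reals/\integers)^d$ be the set of $(\boldsymbol\sigma,\boldsymbol\beta)$ for which some sequence satisfies the conclusion of Lemma \ref{tuning} and, in addition, $q_i\varphi_i(n)\to\beta_i$ modulo $1$ for all $i$. A diagonal argument shows that $\Omega$ is closed. By Lemma \ref{tuning} and the compactness of the torus, every $\boldsymbol\sigma$ occurs in some element of $\Omega$.

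Take a sequence witnessing $(\boldsymbol\sigma,\boldsymbol\beta)\in\Omega$, and fix $t\ge0$. Replace $n$ by $n+h$, where $h=\lfloor tT(n)\rfloor$, and keep the pairs $(p_i,q_i)$. By (\ref{taylor}), the two limits in Lemma \ref{tuning} are unchanged, while modulo $1$,
$$
q_i\varphi_i(n+h)\equiv q_i\varphi_i(n)+h\left(q_i\varphi_i'(n)-p_i\right)+o(1)\to\beta_i+t\sigma_i.
$$
Thus $(\boldsymbol\sigma,\boldsymbol\beta+t\boldsymbol\sigma)\in\Omega$. By Kronecker's Theorem, $(\boldsymbol\sigma,\mathbf0)\in\Omega$ whenever the entries of $\boldsymbol\sigma$ are linearly independent over $\rationals$. Such vectors accumulate at $\mathbf0$, so $(\mathbf0,\mathbf0)\in\Omega$.
\end{proof}

Given positive integers $x_1,\dots,x_d$, label each of the points $j/x_i$, $0\le j\le x_i$, by $i$. List all these points in increasing order, breaking ties by increasing label. Let $w(x_1,\dots,x_d)$ be the resulting word of labels. It has $x_i+1$ occurrences of the letter $i$.

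\begin{lemma}
\label{realise}
For all positive integers $x_1,\dots,x_d$, there are arbitrarily late quiet intervals with trace $w(x_1,\dots,x_d)$.
\end{lemma}
\begin{proof}
Write $w$ for this word, and let $\omega_i=1/(6x_i)$. For small $\delta>0$, the points of the progressions $i\delta+\omega_i\integers$ that lie in $J=[0,1/6+(d+1)\delta]$ spell $w$. These points are distinct, and none is an endpoint of $J$. The word they spell is thus stable under small changes of the offsets and of the periods. Perturb the periods so that the $1/\omega_i$ are linearly independent over $\rationals$, while still $\omega_i<1/5$.

Take the sequence from Lemma \ref{resonance}. Write $T=T(n)$, and let $r_i$ be the integer nearest to $q_i\varphi_i(n)$. For each fixed $K$, (\ref{taylor}) gives
$$
\varphi_i(n+h)=\frac{r_i+hp_i}{q_i}+o(1/T)\qquad\text{uniformly in }|h|\le KT.
$$
If $q_i$ divides $r_i+hp_i$, then $T\|\varphi_i(n+h)\|=o(1)$. If it does not, then $T\|\varphi_i(n+h)\|\ge1/\omega_i-o(1)$. By (\ref{compare}), for large $n$ we have $n+h\in C_i$ in the first case and $n+h\notin G_i$ in the second. So the range $|h|\le KT$ is quiet. As $p_i,q_i$ are coprime, clock $i$ ticks in this range precisely when $h$ is in one residue class $h_i+q_i\integers$, where $0\le h_i<q_i$.

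Pass to a subsequence along which $h_i/T\to\eta_i$ for all $i$. By Kronecker's Theorem, there is a $t\ge0$ for which every $\eta_i-t$ is as close as we wish to $i\delta$ modulo $\omega_i$. The progressions $\eta_i+\omega_i\integers$ then spell $w$ in $t+J$, again stably. Hence so do the progressions $(h_i+q_i\integers)/T$ for all large $n$ in the sequence. Choosing $K$ with $t+J\subseteq[0,K]$, we conclude that the integers in $n+T\cdot(t+J)$ form a quiet interval with trace $w$.
\end{proof}

\subsection{Equations as Traces}
Let $|w|_i$ denote the number of occurrences of $i$ in $w$. We let $\mathcal{W}_e$ be the set of words $w$ over $\{1,\dots,d\}$ that meet the following conditions.
\begin{enumerate}
\item[(W1)] The word $w$ has length at least $2d$, and both begins and ends with $1\,2\cdots d$.
\item[(W2)] For each linear equation $\sum_i\kappa_ix_i=\kappa$ of $\Sigma_e$, we have $\sum_i\kappa_i(|w|_i-1)=\kappa$. Moreover, every prefix $w'$ of $w$ satisfies $\left|\sum_i\kappa_i|w'|_i\right|\le|\kappa|+\sum_i|\kappa_i|$.
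\item[(W3)] For each quadruple $(Z,H,X,Y)$:
\begin{enumerate}
\item there are exactly two $Z$'s between any two consecutive $H$'s;
\item before each $X$ and each $Y$, the most recent letter from $\{Z,H\}$ is $H$;
\item the second $Y$ precedes the second $X$, with exactly two $Z$'s between them.
\end{enumerate}
\end{enumerate}

Conditions (W1) and (W3) are visibly first-order. Each condition in (W2) is checked by an automaton that keeps one bounded counter, and enters a rejecting sink when the bound is exceeded. This automaton is aperiodic: a word with net effect zero acts idempotently, and a sufficiently high power of any other word sends every state to the sink. We can therefore compute from $e$ a first-order definition of $\mathcal{W}_e$.

\begin{proposition}
\label{equivalence}
Let $\theta$ be irrational. The system $\Sigma_e$ is solvable in positive integers if and only if there are arbitrarily late quiet intervals with trace in $\mathcal{W}_e$.
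\end{proposition}
\begin{proof}
Let $x_1,\dots,x_d$ be a solution. By Lemma \ref{realise}, it suffices to show that $w=w(x_1,\dots,x_d)$ belongs to $\mathcal{W}_e$. Condition (W1) is clear, as are the equalities in (W2). A prefix $w'$ that ends at a point $t\in[0,1]$ satisfies $x_it\le|w'|_i\le x_it+1$. Hence $\sum_i\kappa_i|w'|_i$ differs from $\kappa t$ by at most $\sum_i|\kappa_i|$, which gives the bound in (W2).

For (W3), write $x=x_X$, and measure positions in units of $1/x_Z=1/(2x(x+1))$. Then $Z$ occurs at all integers, $H$ at the even integers, $X$ at the multiples of $2x+2$, and $Y$ at the multiples of $2x$. Ties are broken in the order $Z,H,X,Y$. All three clauses follow.

Conversely, suppose a quiet interval beyond the $n_0$ of Lemma \ref{progression} has trace $w\in\mathcal{W}_e$. Put $x_i=|w|_i-1$. These integers are positive by (W1), and satisfy the linear equations by (W2). By Lemma \ref{progression}, the ticks of each clock fill out a residue class within the interval.

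Fix a quadruple. The $x_X$ gaps between consecutive ticks of $X$ have equal length, so the numbers of ticks of $Z$ in any two of them differ by at most $1$. By clauses (a) and (b) of (W3), these numbers are even. They thus have a common value $g$. Likewise, every gap between consecutive ticks of $Y$ contains the same number $g'$ of ticks of $Z$.

By (W1), exactly one $Z$ precedes the first $X$, and none follows the last $X$. The same holds for $Y$. Hence $x_Z=gx_X=g'x_Y$, and clause (c) says that $g=g'+2$. Since $x_Y=x_X+1$, we obtain $gx_X=(g-2)(x_X+1)$, i.e.\ $g=2(x_X+1)$. As $x_Z=2x_H$, equation (\ref{quadratic}) holds.
\end{proof}

\subsection{A Single Target}
\label{single}
Let $(\mathbf{A},\mathbf{v})$ be wild, with minimal polynomial $\chi$ and roots $\mu,\lambda$ as in the definition. Write $\mathbf{x}_n=\mathbf{A}^n\mathbf{v}$ and $\lambda=|\lambda|\exp(\im\pi\theta)$, so that $\theta$ is irrational. Let $\tau_n=\tan(\pi n\theta)$. It remains to encode all of $C_1,\dots,C_{d+1}$ in the sign of one polynomial in $\mathbf{x}_n$.

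The map $X^n\mapsto\mathbf{x}_n$ identifies $\rationals[X]/(\chi)$ with the span of the orbit. The functionals $f\mapsto f(\lambda)$, $f\mapsto f(\mu)$ and $f\mapsto\mu f'(\mu)$ are well defined modulo $\chi$. We thus have linear forms $\ell,\ell_0,\ell_1$ with algebraic coefficients that take the values $\lambda^n$, $\mu^n$, $n\mu^n$ at $\mathbf{x}_n$. For $n\ge1$,
\begin{equation}
\label{recover}
\tau_n=\frac{\operatorname{Im}\ell(\mathbf{x}_n)}{\operatorname{Re}\ell(\mathbf{x}_n)},\qquad
\frac1n=\frac{|\ell_0(\mathbf{x}_n)|^2}{\operatorname{Re}\big(\ell_1(\mathbf{x}_n)\overline{\ell_0(\mathbf{x}_n)}\big)}.
\end{equation}
These are rational functions of $\mathbf{x}_n$ with real algebraic coefficients and nonzero denominators.

Next, we remove the fractional powers of $n$. Let $\Delta=3^{d+2}$, so that $a_i\Delta<2\Delta/3$ are positive integers. For $c\in\{\pm1,\pm4\}$, define $R_{i,c}$ by
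$$
R_{i,c}(\tau,\xi^\Delta)=\prod_{\zeta^\Delta=1}\left(\tau-(\zeta\xi)^{a_i\Delta}-c\,(\zeta\xi)^{2\Delta/3}\right).
$$
The product is invariant under $\xi\mapsto\zeta\xi$ and under Galois conjugation, so $R_{i,c}$ is a polynomial with integer coefficients. Substitute $\tau=\tau_n$ and $\xi=n^{-1/\Delta}$. The $\zeta$ with $\zeta^{a_i\Delta}=\zeta^{2\Delta/3}=1$ form a group of odd order, and each contributes the factor $n^{-2/3}(y_i(n)-c)$. The only real root of unity of odd order is $1$, so the remaining factors are non-real for large $n$. They come in conjugate pairs. Hence, for large $n$,
$$
\operatorname{sign}R_{i,c}(\tau_n,1/n)=\operatorname{sign}(y_i(n)-c).
$$

This sign is eventually nonzero, as we see from the logarithmic Weil height \cite[Section 1.5]{heights}. The algebraic number $\gamma=\lambda/\overline\lambda$ is not a root of unity, so the height of $\gamma^n=(1+\im\tau_n)/(1-\im\tau_n)$ is a fixed positive multiple of $n$. If $y_i(n)=c$, however, then $\tau_n=n^{-a_i}+cn^{-2/3}$, and this height is $O(\log n)$.

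For $i\le d$, substitute (\ref{recover}) into $R_{i,1}R_{i,-1}$, and clear the denominators by multiplying by even powers of them. Call the resulting polynomial $P_i$. Obtain $P_{d+1}$ in the same way from $\prod_{i\le d}R_{i,1}R_{i,-1}R_{i,4}R_{i,-4}$. Recall that the $G_i$ are eventually disjoint. For large $n$ and all $i\le d+1$, we conclude that $P_i(\mathbf{x}_n)\ne0$, and that $P_i(\mathbf{x}_n)<0$ if and only if $n\in C_i$. Finally, let
$$
P(\mathbf{x})=\prod_{i=1}^{d+1}\prod_{j=0}^{i-1}P_i(\mathbf{A}^j\mathbf{x}),\qquad S=\{n:P(\mathbf{x}_n)<0\}.
$$

Along $C_1\cup\dots\cup C_{d+1}$ we have $\tau_n\to0$, i.e.\ $\|n\theta\|\to0$. Since $\theta$ is irrational, the gaps of this set tend to infinity. So for large $n$, at most one factor of $P(\mathbf{x}_n)$ is negative. Beyond some point, the maximal runs of consecutive elements of $S$ are therefore exactly the sets $\{m-i+1,\dots,m\}$ with $m\in C_i$. In other words, a large $m$ belongs to $C_i$ if and only if it ends a maximal run of length $i$. This is a first-order property of the positions $m-i,\dots,m+1$ of the characteristic word.

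Using these definitions of the $C_i$, and relativising the definition of $\mathcal{W}_e$ to the ticks in an interval, we compute a first-order sentence $\Phi_e$ over $\seq{\naturals;<,S}$ that says: there are arbitrarily late quiet intervals with trace in $\mathcal{W}_e$. Whether an interval qualifies depends only on the letters at distance at most $d+1$ from it, so $\Phi_e$ defines a prefix-independent language. By Proposition \ref{equivalence}, the characteristic word satisfies $\Phi_e$ if and only if $\Sigma_e$ is solvable. The polynomial $P$ does not depend on $e$. Translating $\Phi_e$ into LTL proves the first part of Theorem \ref{mainresult}.

\section{Tame Systems and Ergodic Chains}

\begin{proof}[Proof of the second part of Theorem \ref{mainresult}]
Let $(\mathbf{A},\mathbf{v})$ be tame, of dimension $k$. The first $k$ letters of the characteristic word can be computed and absorbed into the property; a prefix-independent property is unchanged by this. We may thus replace $\mathbf{v}$ by $\mathbf{A}^k\mathbf{v}$, which removes the root $0$ from $\chi$ and leaves the other roots and their multiplicities intact. We then restrict $\mathbf{A}$ and the targets to the span of the orbit, using a rational basis. Now $\chi$ is the minimal polynomial of the matrix itself. There are two cases, and we can compute which applies.

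If $\chi$ has no repeated root, the matrix is diagonalisable. For diagonalisable systems and semialgebraic targets, prefix-independent $\omega$-regular properties are decidable by \cite[Theorem 6.4]{prefixindependent}. Arbitrary ones are decidable with an oracle for Positivity of simple integer LRS, by the main result of \cite{powerpositivity}.

Otherwise, we can compute a $B\ge1$ such that the $B^{th}$ power of each root of $\chi$ is real and positive. Let $F$ be a polynomial occurring in a target, and let $0\le c<B$. Then $F(\mathbf{A}^{Bn+c}\mathbf{v})$ is a computable linear combination, with real algebraic coefficients, of terms $n^j\rho^n$ with $\rho>0$ algebraic. Either it vanishes identically, or one term dominates the rest from a computable index onward. The characteristic word is thus ultimately periodic, with a computable prefix and period, and every $\omega$-regular property of it can be decided.
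\end{proof}

\begin{proof}[Proof of Theorem \ref{five}]
The matrix $\mathbf{M}$ is stochastic and has positive entries. It is obtained by applying the decomposition of \cite[Section 3]{ergodic}, with uniform stationary distribution and scaling factor $10$, to
$$
\mathbf{B}=\begin{bmatrix}1&1&0&0\\0&1&0&0\\0&0&2&-1\\0&0&1&2\end{bmatrix}.
$$
For a distribution $\mathbf{x}$, let $\mathbf{z}(\mathbf{x})\in\reals^4$ have entries $z_j=1-5x_j$, $1\le j\le4$. Checking the five unit vectors shows that $\mathbf{z}(\mathbf{Mx})=\mathbf{B}\mathbf{z}(\mathbf{x})/10$ for all distributions. As $\mathbf{z}(\mathbf{e_5})=\mathbf1$, at $\mathbf{x}=\mathbf{M}^n\mathbf{e_5}$ we have
$$
z_1=\frac{n+1}{10^n},\qquad z_2=\frac1{10^n},\qquad z_3+\im z_4=\frac{(1+\im)(2+\im)^n}{10^n}.
$$
The minimal polynomial therefore has the repeated root $1/10$ and the root $\lambda=(2+\im)/10$. The number $\lambda/\overline\lambda=(3+4\im)/5$ is not an algebraic integer, and so is not a root of unity. Hence $(\mathbf{M},\mathbf{e_5})$ is wild. In place of (\ref{recover}) we may use
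$$
\tau_n=\frac{z_4-z_3}{z_3+z_4},\qquad\frac1n=\frac{z_2}{z_1-z_2}.
$$
Then $P$ has rational coefficients, and a positive multiple of it has integer coefficients.

The four-dimensional LDS $(\mathbf{B},\mathbf1)$ is wild for the same reasons. Both bounds are optimal: the full Model-Checking Problem is decidable for LDS of dimension at most $3$ \cite{linearloops}, and for Markov Chains with at most $3$ nonzero eigenvalues of modulus less than $1$, counted with multiplicity \cite[Theorem 3(b)]{transformers}. The latter include all chains of order at most $4$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{threshold}]
Take $\mathbf{M}$ and $P$ from Theorem \ref{five}. By \S\ref{single}, there is an $n_1$ such that $u_n=P(\mathbf{M}^{n+n_1}\mathbf{e_5})$ is nonzero for all $n\ge0$. As $\mathbf{M}$ is invertible, $\seq{u_n}_{n=0}^\infty$ is a rational LRS with nonzero characteristic roots. Given such an LRS whose initial terms are nonzero, the construction of \cite[Section 3]{ergodic} produces a rational ergodic Markov Chain, states $i,j$, and positive rationals $r,\eta,\rho$ with $m_{ij}^{(n)}=r+\eta u_n/\rho^n$ for all $n\ge1$. The characteristic words of $\{n:m_{ij}^{(n)}<r\}$ and of $S$ thus share a suffix, and satisfy the same sentences $\Phi_e$.
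\end{proof}

\section{Discussion}
Hardness results for this problem have usually shown that an algorithm would require progress in number theory. For wild systems, no such progress can help. Proposition \ref{equivalence} holds for every irrational $\theta$, whatever its continued fraction expansion. This is what allows a single rotation to suffice, and hence what makes both the spectral criterion and the bound on the order exact. Each of the two ingredients is manageable alone: Jordan blocks without irrational rotations give ultimately periodic characteristic words, and irrational rotations without Jordan blocks fall under \cite{prefixindependent,powerpositivity}.

Two questions lie outside our results. The polynomial $P$ has very large degree, so the chain in Corollary \ref{threshold} has very large order. We do not determine the least order at which undecidability begins when the targets must be halfspaces. Also, our sentences inspect intervals of unbounded length, and so say nothing about the decidability of plain reachability. In particular, we leave open the Positivity and Ultimate Positivity Problems for LRS with repeated roots, and the corresponding Markov Reachability Problems of \cite{ergodic}.

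\end{document}
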